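# Contextual Combinatorial Bandits with Correlated Feedback and the Statistical Value of Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recommender that shows $k$ items at once collects $k$ ratings from one person at one moment, so the errors in these ratings may be strongly dependent. The sharp regret bounds known for linear contextual combinatorial bandits exclude such dependence. They are attained by scoring items separately and showing the top $k$, and so they give no statistical reason to diversify.

We determine the minimax regret, up to a universal constant, when the noise within a round is arbitrarily correlated. With $d$ features and $n$ rounds, the rate for choosing any $k$ items is $\tilde\Theta(d\sqrt{kn}+k\sqrt{dn})$. An efficient algorithm attains it by exploring with the nuclear norm of the recommended set and replacing least squares by a polar-factor update. Diversity is necessary: learners whose recommendations span at most $s\le\min\{k,d\}$ dimensions suffer regret $\Omega(dk\sqrt{n/s})$ for $n\ge d^2$. Score-and-sort rules therefore lose a factor $\sqrt{\min\{k,d\}}$. For general constraints, we find the minimax rate in terms of the edge length of the feasible polytope. We also give a deterministic greedy algorithm for entropy-regularized recommendation.

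## 1 Introduction

In a contextual combinatorial bandit, a learner repeatedly selects a set of arms, called a super arm or *slate*, and observes a noisy score for each selected arm. The expected score is an unknown linear function of the arm's features. Qin, Chen and Zhu [18] introduced this model and the algorithm C²UCB in order to learn the tastes of a new user through diverse recommendations.

Their experiments contain a finding that their theory does not cover. They measured precision, which gives no credit for diversity. The diversified algorithm still beat its undiversified counterpart, $k$-LinUCB. Later theory points the other way: sorting arms by their upper confidence bounds is minimax optimal up to logarithms [20]. Does a learner who cares only about relevance ever need diversity?

The answer depends on the noise. The model of [18] asks only that each noise term have mean zero, but the analysis treats a slate as $k$ fresh observations. A user's mood, or a passing interest in one genre, can move all $k$ ratings together. A slate of similar items may then be worth a single observation.

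We study the model with no assumption on the dependence within a round. Our results are expressed through the function

$$
\mathcal R(s)=\min\left\{kn,\; dk\sqrt{\frac ns\,\log\Big(2+\frac{ns}{d^2}\Big)}\right\}, \tag{1.1}
$$

where $s$ is the number of observations that a round is effectively worth. Our contributions are as follows.

(i) For additive rewards and slates of any $k$ arms, or bases of rank-$k$ matroids, the minimax regret is $\Theta(\mathcal R(\min\{k,d\}))$ for all $n$, $k$ and $d\ge2$. In particular, when $k\le d$, arbitrary unknown correlation costs at most logarithmic factors relative to independent noise.

(ii) Over constraints whose polytopes have edges that change at most $2q$ arms, the minimax regret is $\Theta(\mathcal R(\min\{k/q,d\}))$. One oracle-based algorithm attains all these rates. It also handles nonlinear rewards and approximation oracles.

(iii) Learners whose slates span at most $s$ dimensions have regret $\Omega(\mathcal R(s))$, and this is tight when $s$ divides $k$. The case $s=1$ covers $k$-LinUCB under every choice of parameters.

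(iv) For the entropy-regularized reward of [18], a deterministic greedy algorithm has $(1-1/e)$-regret $\tilde O(d\sqrt{kn}+k\sqrt{dn})$ under arbitrary correlation.

Throughout, $\tilde O$ and $\tilde\Theta$ hide logarithms of $n$, $k$ and $d$. None of our regret bounds depends on the number of arms.

## 2 Related Work

The closest work is the sequence of analyses of C²UCB. Oetomo et al. [15] repaired a determinant identity in [18]. Takemura and Ito [19] observed that clustered features cause poor exploration and proposed randomizing each arm separately. Takemura et al. [20] obtained the rate $\tilde\Theta(d\sqrt{kn}+dk)$. Wen, Kveton and Ashkan [22] studied related algorithms under explicit independence.

The noise conditions in [18, 20] are stated arm by arm. However, their confidence radius comes from [1], where each noise term must be centered given all earlier terms, including those of the same round. Some such condition is needed: for $d=2$ and $n=k$, Theorem 6.1 gives regret $\Omega(k^{3/2})$ rather than $\tilde O(k)$.

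The expression $d\sqrt{kn}+k\sqrt{dn}$ also appears as the older bound for C²UCB [20, Table 1]. There the second term comes from the regularization, and the same confidence radius is used. Theorem 6.1 shows that C²UCB does not attain this rate under correlated noise.

Correlation is well studied in semi-bandits without features [5, 12]. For general function classes, Qin and Zhang [17] give optimal bounds that grow polynomially with the number of arms. Two-term rates resembling ours occur in adversarial semi-bandits with graph feedback [21], where negatively correlated sampling is also essential, and in delayed or cooperative linear bandits with a fixed action set [11]. Abélès et al. [2] study dependence across time and pay a multiplicative factor in the mixing time.

Several of our tools have precedents. For $k=1$, our estimator weights a sample by its inverse uncertainty, much as in He et al. [10]. The trace of a matrix square root is the potential of AdaGrad [6]. Exploration through a concave spectral function appears in [7], and through a simulated sequence of optimistic choices in [23]. Our rounding follows [3, 4], and our greedy analysis follows [14, 24]. The lower bound uses the repeated hypercube of [20] and the multi-scale idea of Li, Wang and Zhou [13]. To our knowledge, the matrix-weighted estimator, its pairing with the nuclear norm, and the resulting minimax rates are new.

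## 3 Contextual Combinatorial Bandit with Correlated Feedback

There are $n$ rounds and $m$ arms. On round $t$ the environment reveals vectors $x_t(1),\dots,x_t(m)\in\mathbb R^d$ and a nonempty family $\mathcal S_t$ of slates, each with at most $k$ arms. Both may depend on the entire past. The learner plays $S_t\in\mathcal S_t$ and observes $r_t(i)$ for $i\in S_t$, where

$$
r_t(i)=r_t^*(i)+\epsilon_t(i),\qquad r_t^*(i)=\theta_*^Tx_t(i). \tag{3.1}
$$

We assume $\|\theta_*\|\le1$, $\|x_t(i)\|\le1$ and $r_t(i)\in[0,1]$. Given the past and the data revealed on round $t$, the vector $\epsilon_t$ has mean zero and is independent of the learner's coin tosses on that round. Its joint law is unknown and may change adaptively.

The expected reward of a slate is $f_{r_t^*}(S)$. The function $f_r$ is defined for $r\in[0,1]^m$ and may depend on the current features. It is *additive* if $f_r(S)=\sum_{i\in S}r(i)$. We use the two conditions of [18], the second in the $\ell_1$ form of [20] with its constant scaled to one.

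**Monotonicity.** If $r\le r'$ coordinatewise, then $f_r(S)\le f_{r'}(S)$.

**Lipschitz continuity.** $|f_r(S)-f_{r'}(S)|\le\sum_{i\in S}|r(i)-r'(i)|$.

Comparing both $r$ and $r'$ with their coordinatewise maximum gives

$$
f_r(S)-f_{r'}(S)\le\sum_{i\in S}\big(r(i)-r'(i)\big)_+ . \tag{3.2}
$$

For $0<\alpha\le1$, an *$\alpha$-approximation oracle* $\mathcal O_t(r)$ returns a slate whose value under $f_r$ is at least $\alpha$ times the maximum. The $\alpha$-regret of round $t$ is

$$
\mathrm{Reg}_t^\alpha=\alpha\max_{S\in\mathcal S_t}f_{r_t^*}(S)-f_{r_t^*}(S_t).
$$

When $\alpha=1$ we call it regret.

We also need to measure how finely slates can be blended. A *$q$-rounding* takes slates $S^1,\dots,S^N\in\mathcal S_t$ with average indicator vector $p$. It returns a random $S\in\mathcal S_t$ such that, for all $i$, all $a\in\mathbb R^m$ and all $r$,

$$
\Pr(i\in S)=p_i,\qquad
\operatorname{Var}\Big(\sum_{i\in S}a_i\Big)\le2q\sum_ip_ia_i^2,\qquad
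\mathbb E f_r(S)\ge\frac1N\sum_jf_r(S^j). \tag{3.3}
$$

A family has *exchange length at most $q$* if adjacent vertices of the convex hull of its indicator vectors differ in at most $2q$ coordinates. The bases of a matroid, and in particular all sets of size $k$, have exchange length at most one [8].

**Proposition 3.1.** *A $k$-rounding always exists. If the reward is additive and the exchange length is at most $q$, then a $q$-rounding exists.*

*Proof.* For the first claim, return a uniformly random $S^j$ and use $(\sum_{i\in S}a_i)^2\le k\sum_{i\in S}a_i^2$.

For the second, start a walk at $p$. While the current point is not a vertex, take the smallest face containing it and any edge of that face. The line through the point parallel to this edge meets the face in a segment with the point in its interior. Move to one of the two endpoints, with probabilities that make the expected move zero. The dimension of the smallest face drops, so the walk reaches a vertex $\mathbf 1_S$ within $m$ steps.

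The moves $D_1,\dots,D_m$, padded with zeros, are martingale differences with at most $2q$ nonzero entries each. Hence $\mathbb E\mathbf 1_S=p$, which gives the first and third conditions. Moreover,

$$
\operatorname{Var}(a^T\mathbf 1_S)=\sum_j\mathbb E(a^TD_j)^2\le2q\sum_ia_i^2\sum_j\mathbb E D_j(i)^2=2q\sum_ia_i^2p_i(1-p_i).\qquad\square
$$

For matroids this walk is randomized pipage rounding. It can be implemented in polynomial time whenever arbitrary linear functions can be optimized over the family in polynomial time [9].

## 4 Algorithm and α-Regret Analysis

Like C²UCB, our algorithm keeps a matrix $V$ and a vector $b$, and estimates $\theta_*$ by $V^{-1}b$. To see how it differs, let $Z$ have columns $V^{-1/2}x(i)$ for the arms of a slate, and put $A=(ZZ^T)^{1/2}$.

Least squares passes the noise through $Z$, and correlated noise can align with the top singular direction of $Z$. We pass it through the polar factor $A^+Z$, where $A^+$ is the pseudoinverse. This matrix has operator norm at most one, so it never amplifies the noise.

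The progress made by such an update is governed by $\operatorname{tr}A$, the nuclear norm of $Z$. For $k$ columns of length $a$, this norm is $a\sqrt k$ if they are parallel and $ak$ if they are orthogonal. The total bonus of C²UCB is the same in both cases.

Algorithm 1 builds a mixture of slates, using a smoothed gradient of the nuclear norm as its bonus, and rounds the mixture to one slate. We write $\operatorname{clip}$ for projection onto $[0,1]$.

**Algorithm 1 (Polar-UCB).** Input: $\lambda,\beta>0$. Set $V_0=\lambda I$ and $b_0=0$. On round $t$:

1. Set $\hat\theta_t=V_{t-1}^{-1}b_{t-1}$, $\;z_i=V_{t-1}^{-1/2}x_t(i)$ and $M_0=0$.
2. For $j=1,\dots,n$, compute
$$
B_j=(n^{-2}I+M_{j-1})^{1/2},\qquad
\hat r_j(i)=\operatorname{clip}\big(\hat\theta_t^Tx_t(i)+\beta z_i^TB_j^{-1}z_i\big),
$$
$$
S^j=\mathcal O_t(\hat r_j),\qquad M_j=M_{j-1}+\frac1n\sum_{i\in S^j}z_iz_i^T .
$$
3. Set $A_t=M_n^{1/2}$. Round $S^1,\dots,S^n$ to a slate $S_t$ and play it.
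4. Update
$$
V_t=V_{t-1}^{1/2}(I+A_t)V_{t-1}^{1/2},\qquad
b_t=b_{t-1}+V_{t-1}^{1/2}A_t^+\sum_{i\in S_t}r_t(i)z_i . \tag{4.1}
$$

A round uses $n$ oracle calls, one rounding and $O(n(md^2+d^3))$ arithmetic operations, counting an eigendecomposition as $O(d^3)$.

**Theorem 4.1 (α-regret of Algorithm 1).** *Suppose the learner has an $\alpha$-approximation oracle and a $q$-rounding, where $1\le q\le k$. Set*

$$
s=\min\{k/q,d\},\quad \ell=\log(2+ns/d^2),\quad \lambda=n(k+2qd),\quad \beta=k\sqrt{n/(s\ell)} .
$$

*Then, for every dependence among the scores of a round,*

$$
\mathbb E\sum_{t=1}^n\mathrm{Reg}_t^\alpha\le21\,\mathcal R(s).
$$

### 4.1 Proof of Theorem 4.1

Fix a round and let $p$ be the average indicator vector of $S^1,\dots,S^n$. Then $A_t^2=\sum_ip_iz_iz_i^T$ and $\sum_ip_i\le k$. Let $\mathbb E_t$ condition on everything determined before the rounding and the scores of round $t$. Define

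$$
\delta_t=V_{t-1}^{1/2}(\theta_*-\hat\theta_t),\qquad
\xi_t=A_t^+\sum_i\big(\mathbf 1\{i\in S_t\}\,r_t(i)-p_ir_t^*(i)\big)z_i .
$$

The error of the estimated score of arm $i$ is $r_t^*(i)-\hat\theta_t^Tx_t(i)=\delta_t^Tz_i$.

We first show that the variance due to correlation and the variance due to sampling add.

**Lemma 4.1.** *We have*

$$
\|\delta_{t+1}\|^2=(\delta_t-\xi_t)^T(I+A_t)^{-1}(\delta_t-\xi_t). \tag{4.2}
$$

*Moreover, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le k+2qd$.*

*Proof.* Since $A_t=A_t^+A_t^2$, we have $A_tV_{t-1}^{1/2}\theta_*=A_t^+\sum_ip_ir_t^*(i)z_i$. So (4.1) gives

$$
V_t\theta_*-b_t=V_{t-1}^{1/2}(\delta_t-\xi_t).
$$

Multiplying by $V_t^{-1/2}$ and taking squared norms proves (4.2). Next, split

$$
\xi_t=\sum_i\big(\mathbf 1\{i\in S_t\}-p_i\big)r_t(i)A_t^+z_i+\sum_ip_i\epsilon_t(i)A_t^+z_i .
$$

Let $U$ have columns $\sqrt{p_i}\,A_t^+z_i$. Then $UU^T=A_t^+A_t^2A_t^+$ is an orthogonal projection.

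Given $r_t$, the first sum has mean zero. By (3.3), applied to each coordinate, its second moment is at most $2q\operatorname{tr}(UU^T)\le2qd$. The second sum is determined by $r_t$ and has mean zero. It equals $U$ applied to the vector $(\sqrt{p_i}\,\epsilon_t(i))_i$, so its squared norm is at most $\sum_ip_i\epsilon_t(i)^2\le k$. The cross term vanishes after conditioning on $r_t$. $\square$

Call round $t$ *regular* if $A_t\preceq I$. The next lemma replaces both the confidence ellipsoid and the elliptical potential bound. It uses only the update (4.1), and we will apply it again in Section 5.

**Lemma 4.2.** *Suppose $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le v$ for all $t$, and $\lambda=nv$. Put $\Lambda=d\log(2+nk/(vd))$.*

*(a) $\mathbb E\|\delta_t\|^2\le2nv$ for all $t\le n$, and $\mathbb E\sum_{t\text{ regular}}\delta_t^TA_t\delta_t\le4nv$.*

*(b) $\sum_{t\text{ regular}}\operatorname{tr}A_t\le\frac32\Lambda$, and at most $\frac32\Lambda$ rounds are not regular.*

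*Proof.* By (4.2),

$$
\mathbb E_t\|\delta_{t+1}\|^2\le\|\delta_t\|^2-\delta_t^TA_t(I+A_t)^{-1}\delta_t+v .
$$

Also $\|\delta_1\|^2\le\lambda=nv$, and $A_t\preceq2A_t(I+A_t)^{-1}$ on regular rounds. Summing proves (a).

For (b), we have $\|A_tV_{t-1}^{1/2}\|_F^2=\sum_ip_i\|x_t(i)\|^2\le k$. By Cauchy–Schwarz,

$$
\operatorname{tr}V_t\le\operatorname{tr}V_{t-1}+\sqrt{k\operatorname{tr}V_{t-1}}\le\big(\sqrt{\operatorname{tr}V_{t-1}}+\sqrt k/2\big)^2 .
$$

Thus $\operatorname{tr}V_n\le(\sqrt{\lambda d}+n\sqrt k/2)^2\le2\lambda d+n^2k$. The AM–GM inequality now gives

$$
\sum_t\log\det(I+A_t)=\log\det(V_n/\lambda)\le d\log\frac{\operatorname{tr}V_n}{\lambda d}\le\Lambda .
$$

On $[0,1]$ we have $a\le\frac32\log(1+a)$. Each irregular round contributes at least $\log2\ge\frac23$ to the left side. Both claims follow. $\square$

We use the operator monotonicity of the square root and the following standard inequality (compare [6]).

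**Lemma 4.3.** *If $P,Q\succeq0$ and $P^2\preceq Q^2$, then $\operatorname{tr}\big(Q^+(Q^2-P^2)\big)\le2(\operatorname{tr}Q-\operatorname{tr}P)$.*

*Proof.* Restrict to the range of $Q$, which contains that of $P$. The claim is then a rearrangement of

$$
0\le\operatorname{tr}\big((Q-P)Q^{-1}(Q-P)\big)=\operatorname{tr}Q-2\operatorname{tr}P+\operatorname{tr}(Q^{-1}P^2).\qquad\square
$$

The regret of one round is bounded by the quantities that Lemma 4.2 controls.

**Lemma 4.4.** *On every round,*

$$
\mathbb E_t\mathrm{Reg}_t^\alpha\le\min\Big\{2k,\;6\beta\operatorname{tr}A_t+\frac{k}{2\beta}\,\delta_t^T\big(A_t+n^{-1}I\big)\delta_t\Big\}.
$$

*Proof.* Put $B_{n+1}=(n^{-2}I+M_n)^{1/2}$, so that $B_j\preceq B_{n+1}\preceq A_t+n^{-1}I$. Define

$$
\omega_j(i)=\beta z_i^TB_j^{-1}z_i,\qquad c=\frac{1}{4\beta}\,\delta_t^T(A_t+n^{-1}I)\delta_t .
$$

Cauchy–Schwarz and AM–GM give $|\delta_t^Tz_i|\le\omega_j(i)+c$. Therefore

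$$
r_t^*(i)-c\le\hat r_j(i)\le r_t^*(i)+2\omega_j(i)+c .
$$

Clipping preserves both inequalities because $r_t^*(i)\in[0,1]$. If $S^*$ is optimal for $r_t^*$, then (3.2) and the oracle guarantee yield

$$
\alpha f_{r_t^*}(S^*)\le f_{\hat r_j}(S^j)+kc\le f_{r_t^*}(S^j)+2kc+2\sum_{i\in S^j}\omega_j(i). \tag{4.3}
$$

The same argument, using only $|\hat r_j(i)-r_t^*(i)|\le1$, gives $\alpha f_{r_t^*}(S^*)\le f_{r_t^*}(S^j)+2k$.

Since $V_{t-1}\succeq\lambda I\succeq nkI$, we have $M_j-M_{j-1}\preceq n^{-2}I$. Hence $B_{j+1}^2\preceq2B_j^2$, and so $B_j^{-1}\preceq\sqrt2B_{j+1}^{-1}$. By Lemma 4.3,

$$
\frac1n\sum_{j=1}^n\sum_{i\in S^j}\omega_j(i)
=\beta\sum_{j=1}^n\operatorname{tr}\big(B_j^{-1}(B_{j+1}^2-B_j^2)\big)
\le2\sqrt2\,\beta\,(\operatorname{tr}B_{n+1}-\operatorname{tr}B_1)\le3\beta\operatorname{tr}A_t .
$$

Average (4.3), and the bound $2k$, over $j$. The last condition in (3.3) finishes the proof. $\square$

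*Proof of Theorem 4.1.* Put $v=k+2qd$. Since $kd/s=\max\{qd,k\}$, we have $kd/s\le v\le3kd/s$, and hence $\Lambda\le d\ell$. Use the first bound of Lemma 4.4 on irregular rounds and the second on regular rounds. Lemmas 4.1 and 4.2 give

$$
\mathbb E\sum_t\mathrm{Reg}_t^\alpha\le3k\Lambda+9\beta\Lambda+\frac{k}{2\beta}(4nv+2nv)
\le3dk\ell+18\,dk\sqrt{n\ell/s}.
$$

If $n\ge s\ell$, this is at most $21\,dk\sqrt{n\ell/s}$. The expected regret is also always at most $2kn$. If $n<s\ell$, then $2kn\le2k\sqrt{ns\ell}\le2dk\sqrt{n\ell/s}$, because $s\le d$. $\square$

## 5 Application: Online Diversified Recommendation

We now allow all slates of size $k$ and consider the reward

$$
f_r(S)=\sum_{i\in S}r(i)+h_t(S), \tag{5.1}
$$

where $h_t$ is known, monotone and submodular, with $h_t(\emptyset)=0$. This includes every nonnegative multiple of the entropy regularizer used in [18],

$$
\tfrac12|S|\log(2\pi e)+\tfrac12\log\det\big(X_t(S)^TX_t(S)+\sigma^2I\big),\qquad 2\pi e\sigma^2\ge1,
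$$

where $X_t(S)$ has columns $x_t(i)$ for $i\in S$.

For this reward, Proposition 3.1 supplies only a $k$-rounding. We obtain the faster rate by placing the nuclear norm inside the greedy algorithm. With $\hat\theta_t$ and $z_i$ as before, write

$$
A(T)=\Big(\sum_{i\in T}z_iz_i^T\Big)^{1/2},\qquad
\gamma(i\mid T)=\operatorname{tr}A(T\cup\{i\})-\operatorname{tr}A(T).
$$

**Algorithm 2 (Polar-Greedy).** Initialize as in Algorithm 1. On round $t$:

1. Set $T_0=\emptyset$.
2. For $j=1,\dots,k$, let $\hat r_j(i)=\operatorname{clip}\big(\hat\theta_t^Tx_t(i)+\beta\gamma(i\mid T_{j-1})\big)$. Choose $i_j\notin T_{j-1}$ maximizing $\hat r_j(i)+h_t(T_{j-1}\cup\{i\})$, and set $T_j=T_{j-1}\cup\{i_j\}$.
3. Play $S_t=T_k$, set $A_t=A(S_t)$, and apply (4.1).

A round takes $O(mkd^3)$ operations and $O(mk)$ evaluations of $h_t$. The algorithm is deterministic, so the following guarantee also holds when the law of the zero-mean noise depends on the slate shown.

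**Theorem 5.1.** *Put $\Lambda=d\log(2+n/d)$, $\lambda=nk$ and*

$$
\beta=3\sqrt{nk}\,\big(1+\sqrt{2\log(2n)}\big)+k\sqrt{n/\Lambda}.
$$

*The expected total $(1-1/e)$-regret of Algorithm 2 is*

$$
O\Big(d\sqrt{kn}\,\log^{3/2}(2n)+k\sqrt{dn\log(2n)}\Big).
$$

*If $h_t=0$ for all $t$, the same bound holds with $\alpha=1$.*

Here $p=\mathbf 1_{S_t}$, so the first sum in the splitting of $\xi_t$ vanishes. The proof of Lemma 4.1 gives (4.2), $\mathbb E_t\xi_t=0$ and $\|\xi_t\|\le\sqrt k$. Thus Lemma 4.2 applies with $v=k$. We need two further lemmas. The first uses the method of Pinelis [16].

**Lemma 5.1.** *For each $t\le n$, $\Pr(\|\delta_t\|>\beta/3)\le1/n$.*

*Proof.* By (4.2), $\|\delta_{t+1}\|^2\le\|\delta_t\|^2+k-2\delta_t^T\xi_t$. The right side lies between $(\|\delta_t\|-\sqrt k)^2$ and $(\|\delta_t\|+\sqrt k)^2$, and its conditional mean is their midpoint. For $\mu>0$, the function $u\mapsto\cosh(\mu\sqrt u)$ is convex and increasing. Therefore

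$$
\mathbb E_t\cosh(\mu\|\delta_{t+1}\|)\le\cosh(\mu\|\delta_t\|)\cosh(\mu\sqrt k)\le\cosh(\mu\|\delta_t\|)\,e^{\mu^2k/2}.
$$

Since $\|\delta_1\|\le\sqrt{nk}$, Markov's inequality with $\mu=a/(nk)$ gives $\Pr(\|\delta_t\|>\sqrt{nk}+a)\le2e^{-a^2/(2nk)}$. Take $a=\sqrt{2nk\log(2n)}$. $\square$

The second lemma shows that the marginal nuclear norm is a confidence width, up to an offset common to all arms.

**Lemma 5.2.** *If $\|\delta_t\|\le\beta/3$, then for every $T\subseteq S_t$ and $i\notin T$,*

$$
|\delta_t^Tz_i|\le\beta\gamma(i\mid T)+\delta_t^TA_t\delta_t/\beta .
$$

*Proof.* Write $Q=A(T\cup\{i\})$ and $\gamma=\gamma(i\mid T)$. Lemma 4.3 gives $z_i^TQ^+z_i\le2\gamma$. The matrix $Q-A(T)$ is positive semidefinite with trace $\gamma$, so $Q\preceq A(T)+\gamma I\preceq A_t+\gamma I$. Since $z_i$ lies in the range of $Q$,

$$
|\delta_t^Tz_i|\le\sqrt{(z_i^TQ^+z_i)(\delta_t^TQ\delta_t)}\le\sqrt{2\gamma\,\delta_t^TA_t\delta_t}+\sqrt2\,\gamma\|\delta_t\| .
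$$

The first term is at most $\beta\gamma/2+\delta_t^TA_t\delta_t/\beta$, and the second is at most $\beta\gamma/2$. $\square$

*Proof of Theorem 5.1.* Fix a round, write $f=f_{r_t^*}$, and let $\mathrm{opt}$ be its maximum over slates. The error of greedy step $j$ is

$$
e_j=\max_{i\notin T_{j-1}}f(T_{j-1}\cup\{i\})-f(T_j)\ge0 .
$$

Since $f$ is monotone and submodular,

$$
\mathrm{opt}-f(T_j)\le(1-1/k)\big(\mathrm{opt}-f(T_{j-1})\big)+e_j .
$$

It follows that $\mathrm{Reg}_t^{1-1/e}\le\sum_je_j$. If $h_t=0$, the best arm remaining at step $j$ is at least as good as the $j$th best arm overall, so $\mathrm{Reg}_t^{1}\le\sum_je_j$.

Let $i$ attain the maximum in $e_j$. The choice of $i_j$ gives

$$
e_j\le\big(r_t^*(i)-\hat r_j(i)\big)+\big(\hat r_j(i_j)-r_t^*(i_j)\big)\le2 .
$$

If $\|\delta_t\|\le\beta/3$, Lemma 5.2 bounds the middle expression by $2\beta\gamma(i_j\mid T_{j-1})+2\delta_t^TA_t\delta_t/\beta$. The marginal norms telescope, so

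$$
\sum_je_j\le2\beta\operatorname{tr}A_t+\frac{2k}{\beta}\,\delta_t^TA_t\delta_t .
$$

Charge $2k$ to each round that is irregular or has $\|\delta_t\|>\beta/3$. By Lemmas 4.2 and 5.1, the expected total is at most

$$
3k\Lambda+2k+3\beta\Lambda+8nk^2/\beta .
$$

This has the claimed order when $n\ge\Lambda$. Otherwise the bound $2kn\le2k\sqrt{n\Lambda}$ suffices. $\square$

## 6 Lower Bounds and the Value of Diversity

In this section the reward is additive and $\alpha=1$, so diversity earns no reward.

Call an instance *redundant* if all slates of size $k$ are feasible and the arms are listed in consecutive groups of $k$ with identical features. A learner has *width $s$* if, on redundant instances, the features in each of its slates span at most $s$ dimensions.

A *score-and-sort* learner chooses a function of the feature vector on each round, in any way it likes. It plays the $k$ arms of highest value, breaking ties by arm number. Such a learner has width one. Examples are C²UCB with additive reward (that is, $k$-LinUCB) and Thompson sampling with one parameter draw per round.

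**Theorem 6.1.** *Let $n,k\ge1$ and $d\ge2$.*

*(a) For every integer $1\le q\le k$ and every learner, some instance with exchange length at most $q$ has expected regret at least $\mathcal R(\min\{k/q,d\})/2100$. For $q=1$, its feasible slates are all sets of size $k$.*

*(b) For every integer $1\le s\le\min\{k,d\}$ and every learner of width $s$, some redundant instance has expected regret at least $\mathcal R(s)/2100$.*

*In these instances the features are fixed in advance and the noise is independent across rounds.*

### 6.1 Proof of Theorem 6.1

In part (a) put $s=\min\{k/q,d\}$, and in part (b) put $q=1$. Let

$$
d'=d-1,\quad y=\frac{ns}{d^2},\quad J=\max\{1,\lfloor\log_{64}y\rfloor\},\quad \Delta=\frac17\min\Big\{1,\sqrt{J/y}\Big\}.
$$

Then $J\le n$ and $\log(2+y)\le9J$. Also $4^J\Delta\le1$. This is immediate for $J=1$, and for $J\ge2$ it follows from $\sqrt y\ge8^J\ge4^J\sqrt J$.

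**Arms.** For each vertex of $[-1,1]^{d'}$, choose a point of the cube within $\ell_\infty$-distance $1/8$ of it. Choose these points generically, so that any $d$ or fewer are affinely independent. We call them *types*.

Each type has $\lfloor k/q\rfloor$ bundles of $q$ arms. A slate is a union of exactly $\lfloor k/q\rfloor$ bundles, so its size is $k'=q\lfloor k/q\rfloor\ge k/2$. The polytope is an injective linear image of the base polytope of a uniform matroid. Its edges exchange one bundle for another, so the exchange length is at most $q$. For $q=1$ the instance is redundant.

**Means.** Divide time into $J$ stages of $n'=\lfloor n/J\rfloor$ rounds. Any remaining rounds repeat the last stage, and we discard their nonnegative regret. Draw $\zeta_1,\dots,\zeta_J$ independently and uniformly from $\{\pm1\}^{d'}$, and set

$$
\theta_*=\Big(\frac12,\ \frac1{4\sqrt{d'}}\sum_{i=1}^J4^{1-i}\zeta_i\Big).
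$$

In stage $j$, arms of type $w$ have feature vector

$$
x^{(j)}(w)=\Big(\frac12-\frac{\Delta}{2d'}\sum_{i<j}4^{j-i}w^T\zeta_i,\ \ \frac{4^{j-1}\Delta}{\sqrt{d'}}\,w\Big).
$$

We have $\|\theta_*\|^2\le\frac14+\frac19$ and $\|x^{(j)}(w)\|^2\le\frac49+\frac1{16}$. The feature vector is an invertible linear image of $(1,w)$, so any $d$ or fewer types have linearly independent features. Direct calculation gives

$$
\theta_*^Tx^{(j)}(w)=\frac14+\frac{w^Tu_j}{4d'},\qquad u_j=\Delta\sum_{i\ge j}4^{j-i}\zeta_i . \tag{6.1}
$$

Each coordinate $u_j(l)$ has sign $\zeta_j(l)$ and magnitude in $[2\Delta/3,\,4\Delta/3]$. In particular its magnitude is at most $1/3$.

**Noise.** On a round of stage $j$, all arms of type $w$ receive the score $(1+Y(w))/4$. We use one of two laws for $Y$.

- *Law A.* The variables $Y(w)\in\{\pm1\}$ are independent across types, with means $w^Tu_j/d'$.
- *Law B.* Draw a uniform coordinate $I\in[d']$, and then a sign $G$ with mean $u_j(I)$. Set $Y(w)=w(I)\,G$ for all $w$.

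Both laws give scores in $[0,1]$ with means (6.1). We use Law A if $s<d$ and Law B if $s=d$.

When $s<d$, every slate played contains at most $s$ types. In part (a) this follows from the number of bundles. In part (b) it holds because $s+1$ types would span $s+1$ dimensions.

**Information.** Fix $j$ and $l$, and compare two instances that differ only in $\zeta_j(l)$. Their features agree through stage $j$. In stage $i\le j$, their vectors $u_i$ differ only in coordinate $l$, by $g_i=2\Delta4^{i-j}$.

The Kullback–Leibler divergence between two random signs with means $a,a'\in[-\frac13,\frac13]$ is at most their $\chi^2$-divergence,

$$
\frac{(a-a')^2}{1-a'^2}\le\frac98(a-a')^2.
$$

Under Law A, a round of stage $i$ therefore contributes at most $\frac98sg_i^2/d'^2$. Under Law B, even revealing $(I,G)$ contributes at most $\frac98g_i^2/d'\le\frac98sg_i^2/d'^2$.

By the chain rule and $d'\ge d/2$, the divergence between the two histories through stage $j$ is at most

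$$
\frac92\cdot\frac{16}{15}\cdot\frac{n's\Delta^2}{d'^2}\le\frac{20\,y\Delta^2}{J}<\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Let $\bar w_t\in[-1,1]^{d'}$ be the average type in the slate played on a round $t$ of stage $j$. Averaging over the other signs gives

$$
\mathbb E\big[\zeta_j(l)\,\bar w_t(l)\big]\le\tfrac12 . \tag{6.2}
$$

**Regret.** Let $w^*$ be the type chosen near $\zeta_j$. A slate consisting only of this type is feasible, and $(\zeta_j-w^*)^Tu_j\le d'\Delta/6$. On the other hand, (6.2) gives

$$
\mathbb E\,(\zeta_j-\bar w_t)^Tu_j\ge\frac{2\Delta}3\sum_l\mathbb E\big[1-\zeta_j(l)\bar w_t(l)\big]\ge\frac{d'\Delta}3 .
$$

By (6.1), the expected regret of the round is at least $k'\Delta/24$. There are $Jn'\ge n/2$ such rounds, so the expected total is at least

$$
\frac{nk\Delta}{96}\ge\frac{nk}{2016}\min\Big\{1,\sqrt{\log(2+y)/y}\Big\}=\frac{\mathcal R(s)}{2016}.
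$$

Some fixed choice of $\zeta_1,\dots,\zeta_J$ attains at least this average. $\square$

### 6.2 Consequences

**Corollary 6.1.** *Let $d\ge2$ and let the reward be additive. The following hold with universal constants.*

*(a) For integers $1\le q\le k$, the minimax expected regret over instances of exchange length at most $q$ is $\Theta(\mathcal R(\min\{k/q,d\}))$.*

*(b) If $s\le d$ divides $k$, the minimax expected regret of width-$s$ learners on redundant instances is $\Theta(\mathcal R(s))$.*

*Proof.* The lower bounds are Theorem 6.1. The upper bound in (a) follows from Proposition 3.1 and Theorem 4.1.

For (b), split each group of identical arms into $s$ bundles of size $k/s$, and run Algorithm 1 on unions of $s$ bundles. This family contains an optimal slate and has exchange length at most $k/s$. Each of its slates spans at most $s$ dimensions. $\square$

| Noise | Slates and learners | Regret |
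|---|---|---|
| Independent [20] | Arbitrary families | $\tilde\Theta(d\sqrt{kn}+dk)$ |
| Correlated | Any $k$ arms, or matroid bases | $\tilde\Theta(d\sqrt{kn}+k\sqrt{dn})$ |
| Correlated | Exchange length at most $q$ | $\tilde\Theta(d\sqrt{qkn}+k\sqrt{dn})$ |
| Correlated | Arbitrary families | $\tilde\Theta(dk\sqrt n)$ |
| Correlated | Any $k$ arms, learner of width $s$ | $\Omega(dk\sqrt{n/s})$ |
| Correlated | Any $k$ arms, score-and-sort learner | $\Omega(dk\sqrt n)$ |

Table 1: Worst-case regret for additive rewards when $n\ge d^2$.

As $n\to\infty$, the ratio $\mathcal R(1)/\mathcal R(\min\{k,d\})$ tends to $\sqrt{\min\{k,d\}}$. The worst-case advantage of diversified slates thus grows with their size until it reaches the dimension. This is a possible mechanism for the gains reported in [18], although we have not tested whether it explains their data.

## 7 Conclusion

We determined the minimax regret of contextual combinatorial bandits with additive rewards and arbitrarily correlated feedback. In the worst case, a slate is worth no more observations than the number of dimensions it spans. Nuclear-norm exploration with a polar-factor update reaches the resulting limit efficiently, and a greedy version extends the upper bound to entropy-regularized recommendation.

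Our lower bounds use $\alpha=1$ and, like the usual hypercube bounds for linear bandits, a number of arms exponential in $d$. We do not determine the exact dependence on $m$ for smaller catalogs.
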